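\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\setlist{noitemsep}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm{T}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cone}{cone}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Testing weak optimality in interval linear programming by linear
systems: lower bounds and the trade-off between their number and size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rada, Hlad\'ik and Garajov\'a test weak optimality of a given solution of an
interval linear program with $k$ equality constraints by $2^k$ linear systems
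of quadratic size. We determine how far this can be improved by exact tests
made of linear systems in which the objective vector occurs linearly. Consider
programs with $q$ constraints and $3q$ variables. We give an example on which
every such test has at least $2^k$ systems and $2^kq^2$ inequalities in total.
If each system may have only $q^2/\tau$ inequalities, then $2^k\tau^{\Theta(q)}$
systems are necessary and sufficient in the worst case. If there are $2^k$
systems and each may have only $q^2/\tau$ variables, then $2^{\Theta(\tau)}q^2$
inequalities per system are necessary and sufficient in the worst case. Both
statements hold for $\tau$ between a large constant and a small multiple of
$q$. It follows that weak optimality has no linear-size description of the
Oettli--Prager type, even for $k=0$. The bounds are unconditional. They concern
the size of formulations, not running time.
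\end{abstract}

\section{Introduction}

This paper is devoted to the following question:

``\emph{How many linear systems, and how large ones, are needed to test weak
optimality of a given solution of an interval linear program?}''

For a program with $n$ variables and $q$ constraints, $k$ of which are
equations, Rada, Hlad\'ik and Garajov\'a \cite{RHG} use $2^k$ systems. Their
linearization introduces a variable for every entry of the constraint matrix,
so each system has about $qn$ variables and up to about $2qn$ inequalities. By
contrast, the Oettli--Prager theorem \cite{OP} describes weak feasibility with
$O(q+n)$ inequalities and absolute values. We have three goals:
\begin{itemize}
\item to show that in the worst case the number of the systems cannot be
reduced, and their total size can be reduced by a constant factor at most,
\item to show that cutting the inequalities in each system by a large constant
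factor takes exponentially more systems, and that cutting the variables takes
many more inequalities,
\item to construct tests that attain these trade-offs up to constants in the
exponents.
\end{itemize}
The lower bounds apply to all \emph{linear tests}, that is, to exact tests by
linear systems in which the objective vector occurs linearly. We prove them for
$n>2q$, and we show that they are matched for $n=3q$.

\paragraph{Structure of the paper.}
Section~\ref{sec:notation} defines linear tests, Section~\ref{sec:related}
discusses earlier work, and Section~\ref{sec:example} presents the program on
which all linear tests are large. Section~\ref{sec:aux} collects two
properties of this program.

The main result is Theorem~\ref{the:lower} in Section~\ref{sec:lower}. It is a
single inequality that ties together the numbers of systems, variables and
inequalities. For $n=3q$ it shows, for example, that systems of linear size are
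possible only if there are $2^kq^{\Omega(q)}$ of them. This is so even for
$k=0$, where one system of quadratic size is enough.
Section~\ref{sec:upper} contains the matching constructions.

\subsection{Notation, weak optimality and linear tests}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$ and $a^+=\max(a,0)$. The symbols $e$, $e_i$ and
$I_q$ stand for the all-ones vector, a unit vector and the identity matrix.
Bold letters denote intervals, interval vectors and interval matrices, and
$y\bm a=\{ya: a\in\bm a\}$ for real $y$.

An \emph{interval linear program} (ILP) with $n$ variables, $k$ equality
constraints and $\ell=q-k$ inequality constraints is the family of programs
\[
\min\ c\T x\quad\text{s.t.}\quad
A_ix=b_i\ \ (i\le k),\qquad A_ix\ge b_i\ \ (k<i\le q),\qquad
x_j\ge0\ \ (j\in N),
\]
where $A\in\bm A$, $b\in\bm b$, $c\in\bm c$, and $N\subseteq[n]$ is fixed. A
point $x$ is \emph{weakly feasible} (\emph{weakly optimal}) if it is feasible
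(optimal) for some member of the family.

\begin{definition}[Linear test]\label{def:test}
Let an ILP and a weakly feasible point $x$ be given.
\begin{enumerate}[label=\alph*)]
\item Let $W$ be the set of all $c\in\R^n$ such that $x$ is optimal for the
objective vector $c$ and some $A\in\bm A$, $b\in\bm b$. Thus $x$ is weakly
optimal if and only if $W\cap\bm c\neq\emptyset$.
\item A \emph{linear test} is a finite family of systems of linear equations
and nonstrict linear inequalities, each in the unknown $c$ and possibly further
unknowns, such that $W$ is the union of the projections of their solution sets
to the $c$-space.
\end{enumerate}
The number of systems is denoted by $M$. The $s$th system has $v_s$ variables
(including $c$) and $f_s$ inequalities.
\end{definition}

To use a test, one adds $c\in\bm c$ to each system and checks feasibility. The
coefficients of the systems may be arbitrary reals depending on $\bm A$,
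$\bm b$ and $x$ in any way. Equations are not counted in the lower bounds.

Put $\Sigma=\{-1,1\}^k\times\{1\}^\ell$ and $N_0=\{j\in N: x_j=0\}$. In our
notation, the known test reads as follows.

\begin{lemma}[Rada, Hlad\'ik and Garajov\'a {\cite[Theorem 3]{RHG}}]
\label{lem:RHG}
Let $x$ be weakly feasible. Then $c\in W$ if and only if, for some
$\sigma\in\Sigma$, there are $y\in\R^q$ and $Z\in\R^{q\times n}$ with
\begin{equation}\label{eq:RHG}
\begin{gathered}
\sigma_iy_i\ge0,\qquad Z_{ij}\in y_i\bm A_{ij},\qquad (Zx)_i\in y_i\bm b_i
\qquad(i\in[q],\ j\in[n]),\\
(Z\T e)_j=c_j\quad(j\notin N_0),\qquad (Z\T e)_j\le c_j\quad(j\in N_0).
\end{gathered}
\end{equation}
\end{lemma}

Here $y$ is a dual solution and $Z$ stands for $\diag(y)A$. For fixed $\sigma$
the system is linear, with $qn+q+n$ variables and at most $2qn+3q+n$
inequalities.

\paragraph{Our problems}
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
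\item\label{P1} Given a bound on the number of inequalities in each system,
find how many systems a linear test needs in the worst case.
\item\label{P2} Given that there are at most $2^k$ systems and a bound on the
number of variables in each, find how many inequalities they need in the worst
case.
\end{enumerate}

\subsection{Related work}\label{sec:related}

Lemma~\ref{lem:RHG} rests on the disjunctive programming of Balas \cite{Balas}.
The paper \cite{RHG} also proves that testing weak optimality of a solution is
NP-hard in general and polynomial for $k=0$. Later work treats the existence of
a weakly optimal solution \cite{GH} and interval transportation problems
\cite{GR}. We know of no earlier lower bound on the size of the testing
systems.

A linear test with one system is an extended formulation of $W$. Bounding the
number of its inequalities through the zero pattern of slacks goes back to
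Yannakakis \cite{Yan}; see also \cite{FKPT}. The case $L=0$ of our
Lemma~\ref{lem:cone} is in essence a fooling-set bound. Fooling sets of size
quadratic in the rank were constructed in \cite{FHLT}, for matrices with entries
of both signs. Low-dimensional polytopes that need almost as many inequalities
as they have vertices were found in \cite{KSZ}.

The closest result on variables is due to Conforti, Di Summa and Faenza
\cite{CDF}. By counting facets, they show that a polynomial-size formulation
for the convex hull of two polytopes in $\R^d$ may need $\Omega(d)$ additional
variables. Their polytopes are derived from cyclic polytopes, whereas a row of
an ILP contributes only a box cut by a slab. For our example, counting facets
gives no superlinear bound.

Lower bounds for mixed-integer formulations are obtained in \cite{CWZ} by
merging many polyhedra into one with Balas' construction. Such an argument
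bounds the total size of the systems. For \ref{P1} it would show only that
systems $\tau$ times smaller must be about $\tau$ times more numerous. We obtain
the factor $\tau^{\Omega(q)}$ by passing to tangent cones.

\subsection{The example}\label{sec:example}

\begin{example}\label{exa}
Let $p,q\ge1$, $0\le k\le q$ and $n=p+2q$. Take any $B\in\R^{q\times p}$, any
$\delta>0$ and any $N\subseteq[n]$, and put
\[
\bm A=\Bigl(\,[B-\delta ee\T,\ B+\delta ee\T]\quad I_q\quad
[-p\delta I_q,\ p\delta I_q]\,\Bigr),\qquad \bm b=Be+e,\qquad x=e.
\]
The point $x$ is feasible for the midpoint of $\bm A$, and $N_0=\emptyset$.

The matrices $Z$ that satisfy the entrywise conditions in \eqref{eq:RHG} are
\[
Z=\bigl(\,\diag(y)B+\delta X\quad\ \diag(y)\quad\ {-\delta}\diag(\rho)\,\bigr),
\qquad |X_{ij}|\le\sigma_iy_i,\quad |\rho_i|\le p\,\sigma_iy_i .
\]
The condition on $Zx$ says that $\rho=Xe$, which makes the bound on $\rho$
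redundant. With $\gamma=X\T e$ we get
$c=(B\T y+\delta\gamma,\ y,\ -\delta\rho)$. This is an invertible linear change
of coordinates, and it does not affect the size of a test. In the coordinates
$(\gamma,y,\rho)$ we therefore have
\[
W=\bigcup_{\sigma\in\Sigma}K_\sigma,\qquad
K_\sigma=\bigl\{(X\T e,\ y,\ Xe):\ X\in\R^{q\times p},\ y\in\R^q,\
|X_{ij}|\le\sigma_iy_i\ \ \forall i,j\bigr\}.
\]
We write $K=K_e$. Each $K_\sigma$ arises from $K$ by changing the signs of some
$y_i$.
\end{example}

Note that the intervals may be arbitrarily narrow and that $B$ is arbitrary.

\section{Auxiliary results -- the geometry of the example}\label{sec:aux}

For $(i,m)\in[q]\times[p]$, let $u_m\in\R^p$ have its first $m$ entries equal
to $1$ and the others equal to $-1$. The choice $X=e_iu_m\T$, $y=e_i$ gives the
point
\[
g_{i,m}=\bigl(u_m,\ e_i,\ (2m-p)e_i\bigr)\in K .
\]
For $\theta\in\{0,\dots,p-1\}$ and $I\subseteq[q]$, define the linear function
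\[
h_{\theta,I}(\gamma,y,\rho)=\frac12\Bigl(\sum_{i\in I}\bigl(\rho_i+(p-\theta)y_i\bigr)
+\theta\sum_{i\notin I}y_i-\sum_{j\le\theta}\gamma_j\Bigr).
\]
These functions are slacks of some of Gale's cut inequalities \cite{Gale}.

\begin{lemma}[Cut inequalities]\label{lem:cuts}
Every $h_{\theta,I}$ is nonnegative on $K$, and
\begin{equation}\label{eq:slack}
h_{\theta,I}(g_{i,m})=
\begin{cases}(m-\theta)^+&\text{if } i\in I,\\
(\theta-m)^+&\text{if } i\notin I.\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
Substituting $\gamma=X\T e$ and $\rho=Xe$ gives
\[
h_{\theta,I}=\sum_{i\in I}\sum_{j>\theta}\frac{y_i+X_{ij}}2
+\sum_{i\notin I}\sum_{j\le\theta}\frac{y_i-X_{ij}}2 .
\]
All terms are nonnegative on $K$. At $g_{i,m}$ the expression counts the
indices $j$ with $\theta<j\le m$ if $i\in I$, and those with $m<j\le\theta$
otherwise.
\end{proof}

The second lemma says that the orthants cannot share systems.

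\begin{lemma}[Separation of orthants]\label{lem:orthants}
Let the set $W$ of Example~\ref{exa} be the union of polyhedra
$Q_1,\dots,Q_M$. Then there are pairwise disjoint sets $S_\sigma\subseteq[M]$,
$\sigma\in\Sigma$, such that $K_\sigma=\bigcup_{s\in S_\sigma}Q_s$.
\end{lemma}
\begin{proof}
The set $W$ lies in the hyperplane $H=\{e\T\gamma=e\T\rho\}$, and we take
interiors relative to $H$. The linear map $(X,y)\mapsto(X\T e,y,Xe)$ is onto
$H$, so every $K_\sigma$ has nonempty interior.

No interior point of $W$ has $y_i=0$ for some $i$. Indeed, $y_i=0$ forces
$\rho_i=0$ in $W$, so adding the same small number to $\gamma_1$ and $\rho_i$
leads out of $W$ but not out of $H$.

Call $Q_s$ \emph{full} if its interior is nonempty. This interior is convex, so
the sign vector of $y$ is constant on it. Taking the closure, we see that a
full $Q_s$ is contained in exactly one $K_\sigma$. Put $s$ into the
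corresponding $S_\sigma$.

Consider the interior points of $K_\sigma$ that lie in none of the non-full
polyhedra. They are dense in $K_\sigma$. Each of them belongs to a full $Q_s$
and to no $K_{\sigma'}$ with $\sigma'\neq\sigma$, so $s\in S_\sigma$. As
$\bigcup_{s\in S_\sigma}Q_s$ is closed, it equals $K_\sigma$.
\end{proof}

\section{Lower bound proof}\label{sec:lower}

Throughout the section we fix an integer $L\ge0$ and measure a system with $v$
variables and $f$ inequalities by
\[
\kappa(v,f)=Lv+(L+1)2^{-L}f .
\]
For $L=0$ this is just $f$. Larger $L$ moves the weight from the inequalities
to the variables. We use the convention $0^0=1$.

\subsection{The basic case: one homogeneous system}

We first show that a small system which respects enough cut inequalities can
contain only few of the points $g_{i,m}$.

\begin{lemma}\label{lem:cone}
Let $C=\pi(P)\subseteq\R^n$, where $\pi$ is linear and $P\subseteq\R^v$ is given
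by homogeneous equations and at most $f$ homogeneous inequalities. Let
$R\subseteq[q]$. Suppose that for every $\theta\in\{0,\dots,p-1\}$ and every
$J\subseteq R$ there is $I\subseteq[q]$ with $I\cap R=J$ such that
$h_{\theta,I}\ge0$ on $C$. Then the set
\[
G=\{(i,m)\in R\times[p]:\ g_{i,m}\in C\}
\]
has at most $\kappa(v,f)$ elements.
\end{lemma}
\begin{proof}
For every $a\in G$ choose $w_a\in P$ with $\pi(w_a)=g_a$. For an inequality
$\varphi(w)\ge0$ of $P$, put
\[
R_\varphi=\{i:\ \varphi(w_{i,m})>0\text{ for some }(i,m)\in G\}.
\]
Say that $\varphi$ \emph{starts at} $(i,m)$ if $m$ is the least index with
$(i,m)\in G$ and $\varphi(w_{i,m})>0$. Thus $\varphi$ starts at exactly
$|R_\varphi|$ pairs.

\emph{Step 1.} We claim that every $(i,m)\in G$ satisfies
\begin{equation}\label{eq:kraft}
\sum_{\varphi\text{ starts at }(i,m)}2^{1-|R_\varphi|}\ \ge\ 1 .
\end{equation}
Let $\theta=m-1$. Take any of the $2^{|R|-1}$ sets $J\subseteq R$ that contain
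$i$, together with the corresponding $I$. By the Farkas lemma,
$h_{\theta,I}\circ\pi=\sum_\varphi\lambda_\varphi\varphi$ on $P$ with
$\lambda\ge0$. The left-hand side equals $1$ at $w_{i,m}$. Hence we can assign
to $J$ an inequality $\varphi$ with $\lambda_\varphi>0$ and
$\varphi(w_{i,m})>0$.

Whenever $\varphi(w_{i',m'})>0$, we have $h_{\theta,I}(g_{i',m'})>0$. By
\eqref{eq:slack}, it then holds that $i'\in J$ if and only if $m'>\theta$. For
$i'=i$ this shows that $\varphi$ starts at $(i,m)$. For general $i'$ it shows
that $\varphi$ determines $J\cap R_\varphi$. So $\varphi$ is assigned to at most
$2^{|R|-|R_\varphi|}$ sets $J$, and \eqref{eq:kraft} follows.

\emph{Step 2.} Call $a\in G$ \emph{narrow} if some inequality $\varphi_a$ with
$|R_{\varphi_a}|\le L$ starts at $a$, and \emph{wide} otherwise. Sum
\eqref{eq:kraft} over the wide pairs. Since $d\,2^{1-d}$ is nonincreasing on
the positive integers, the number of wide pairs is at most
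\[
\sum_{\varphi:\ |R_\varphi|\ge L+1}|R_\varphi|\,2^{1-|R_\varphi|}
\le(L+1)2^{-L}f .
\]

\emph{Step 3.} It remains to show that at most $Lv$ pairs are narrow. For $L=0$
there are none. For $L\ge1$ we use a random order, as in the usual proof of the
Caro--Wei bound \cite{AS}. Order $R$ uniformly at random, and keep a narrow pair
$a=(i,m)$ if $i$ comes first in $R_{\varphi_a}$. This happens with probability
at least $1/L$, so some order keeps at least a $1/L$ fraction of the narrow
pairs.

Sort the kept pairs by the position of $i$ in this order, and then by $m$. If
$a'=(i',m')$ precedes $a=(i,m)$, then either $i'\notin R_{\varphi_a}$, or $i'=i$
and $m'<m$. In both cases $\varphi_a(w_{a'})=0$, while $\varphi_a(w_a)>0$.
Hence the vectors $w_a$ of the kept pairs are linearly independent, and there
are at most $v$ of them.
\end{proof}

\subsection{The general case: many systems}

There are only $pq$ points $g_{i,m}$, and a test with many systems could give
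each of them a system of its own. We therefore replace the points by a much
larger family of curves.

\begin{definition}
A \emph{word} of length $t$ is a sequence
$\alpha=((i_1,m_1),\dots,(i_t,m_t))$ of pairs from $[q]\times[p]$ with distinct
$i_1,\dots,i_t$. Its \emph{curve} is
\[
z_\alpha(\varepsilon)=\sum_{\nu=1}^t\varepsilon^\nu g_{i_\nu,m_\nu}\in K,
\qquad\varepsilon>0 .
\]
A polyhedron $Q$ \emph{accepts} $\alpha$ if $z_\alpha(\varepsilon)\in Q$ for all
sufficiently small $\varepsilon>0$.
\end{definition}

Describe $Q$ by finitely many inequalities $\beta+\eta\T z\ge0$ in $\R^n$.
Along the curve, each left-hand side is the polynomial
\begin{equation}\label{eq:poly}
\beta+\sum_{\nu=1}^t\varepsilon^\nu\,\eta\T g_{i_\nu,m_\nu}.
\end{equation}
So $Q$ accepts $\alpha$ if and only if each of these polynomials is zero or has
a positive lowest nonzero coefficient. Otherwise $z_\alpha(\varepsilon)\notin Q$
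for all small $\varepsilon>0$. This has two consequences:
\begin{enumerate}[label=(\roman*)]
\item if $Q$ accepts a word, then it accepts all its prefixes,
\item if finitely many polyhedra cover $K$, then every word is accepted by one
of them.
\end{enumerate}

\begin{lemma}\label{lem:words}
Let $Q\subseteq K$ be a linear image of the solution set of a linear system
with $v$ variables and $f$ inequalities. For $0\le t\le q$, the polyhedron $Q$
accepts at most $\kappa(v,f)^t$ words of length $t$.
\end{lemma}
\begin{proof}
There is one word of length $0$. By (i), it suffices to show that an accepted
word $\alpha$ has at most $\kappa(v,f)$ accepted extensions by one pair.

Fix $\varepsilon>0$ so small that all nonzero polynomials \eqref{eq:poly} of
$\alpha$ are positive at $\varepsilon$. Put $z=z_\alpha(\varepsilon)\in Q$, and
let $C=\cone(Q-z)$ be the tangent cone of $Q$ at $z$. It is given by the
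inequalities $\eta\T z'\ge0$ for those $(\beta,\eta)$ whose polynomial is zero.
After $\alpha$ is extended by $(i,m)$, such a polynomial becomes a power of
$\varepsilon$ times $\eta\T g_{i,m}$. So if the extension is accepted, then
$g_{i,m}\in C$.

We check that Lemma~\ref{lem:cone} applies to $C$, with $R$ the set of those
$i\in[q]$ that are not among the indices $i_\nu$ of $\alpha$.
\begin{itemize}
\item Write $Q=\pi(P)$, where $P$ is the solution set of the system, and choose
$w\in P$ with $\pi(w)=z$. Then $C=\pi(\cone(P-w))$. The cone
$\cone(P-w)\subseteq\R^v$ is given by the homogeneous versions of the equations
and of the inequalities active at $w$.
\item Given $\theta$ and $J\subseteq R$, put
$I=J\cup\{i_\nu: m_\nu\le\theta\}$. By \eqref{eq:slack}, $h_{\theta,I}$
vanishes at every $g_{i_\nu,m_\nu}$, and hence at $z$. It is nonnegative on
$Q\subseteq K$, so it is nonnegative on $C$.
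\end{itemize}
Thus $g_{i,m}\in C$ for at most $\kappa(v,f)$ pairs $(i,m)\in R\times[p]$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{the:lower}
Every linear test for Example~\ref{exa} satisfies
\[
\sum_{s=1}^M\Bigl(Lv_s+\frac{L+1}{2^L}\,f_s\Bigr)^{t}\ \ge\
2^k\,p^t\,\frac{q!}{(q-t)!}
\]
for all integers $L\ge0$ and $0\le t\le q$.
\end{theorem}
\begin{proof}
Let $Q_s$ be the projection of the $s$th system, and take the sets $S_\sigma$
from Lemma~\ref{lem:orthants}. Fix $\sigma$. After a change of the signs of
some $y_i$, the polyhedra $Q_s$ with $s\in S_\sigma$ have union $K$. There are
$p^tq!/(q-t)!$ words of length $t$, and by (ii) each is accepted by one of
these polyhedra. Lemma~\ref{lem:words} gives
\[
\sum_{s\in S_\sigma}\kappa(v_s,f_s)^t\ge p^t\,\frac{q!}{(q-t)!}.
\]
Sum this over the $2^k$ disjoint sets $S_\sigma$.
\end{proof}

\begin{corollary}\label{cor:lower}
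Consider a linear test for Example~\ref{exa} with $p=q$, so that $n=3q$.
\begin{enumerate}[label=\alph*)]
\item It has at least $2^k$ systems and at least $2^kq^2$ inequalities in
total.
\item Let $\tau>0$. If every system has at most $q^2/\tau$ inequalities, then
$M\ge2^k(\tau/3)^q$.
\item Let $\mu\ge1$ and let $L\ge1$ be an integer. If $M\le2^k\mu^q$ and every
system has at most $q^2/(6\mu L)$ variables, then some system has at least
$2^Lq^2/(6\mu(L+1))$ inequalities.
\end{enumerate}
\end{corollary}
\begin{proof}
For a), take $L=0$ and $t=0,1$. For $t=q$, the estimate $q!\ge(q/3)^q$ yields
\[
M\cdot\max_s\kappa(v_s,f_s)^q\ge2^k(q^2/3)^q .
\]
With $L=0$ this is b). In c), it gives a system with
$\kappa(v_s,f_s)\ge q^2/(3\mu)$, and the term $Lv_s$ accounts for at most half
of this bound.
\end{proof}

If the conditions with degenerate intervals are written as equations, each
system \eqref{eq:RHG} has $2q^2+3q$ inequalities on this example. So the test of
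\cite{RHG} has the least possible number of systems here, and its total number
of inequalities is optimal within the factor $2+3/q$.

The next corollary excludes a short description in the style of Oettli and
Prager.

\begin{corollary}\label{cor:abs}
Let $p=q$ in Example~\ref{exa}. Suppose that $W$ is the projection of the
solution set of one system with $f$ inequalities and any number of equations.
Suppose that the system is linear except for binary variables and (possibly
nested) absolute values, and let $a$ be the number of binary variables plus the
number of distinct absolute-value terms. Then
\[
f+a\ \ge\ \tfrac13\,2^{-(a-k)/q}\,q^2 .
\]
In particular, $a=O(q)$ forces $f=\Omega(q^2)$, and in all cases
$f+a=\Omega(q\log q)$.
\end{corollary}
\begin{proof}
Fix the value of each binary variable and the sign of the argument of each
absolute value. This gives a linear test with $2^a$ systems, each with at most
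$f+a$ inequalities. Apply Corollary~\ref{cor:lower}b). For the last claim, note
that $a\le\frac12q\log_2q$ implies $f+a\ge q^{3/2}/3$.
\end{proof}

\begin{remark}
The NP-hardness proof in \cite{RHG} uses the point $x=0$, for which a short
description does exist. There the conditions on $Zx$ only force some $y_i$ to
vanish. The $j$th column sum of $Z$ ranges over $\sum_iy_i\bm A_{ij}$, and the
endpoints of this interval are linear in $y$ and $|y|$. So $O(q+n)$
inequalities and $k$ absolute values suffice. The quadratic size thus has a
different source than the NP-hardness. It comes from prescribing the row sums
and the column sums of $Z$ at the same time.
\end{remark}

\section{Matching constructions for \ref{P1} and \ref{P2}}\label{sec:upper}

We now consider an arbitrary ILP and a weakly feasible point $x$. Put $r=q+n$
and $J=\{j: x_j\ne0\}$. All constants hidden in the asymptotic notation are
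absolute.

Fix $\sigma\in\Sigma$. We first isolate the large part of \eqref{eq:RHG}. A
column $j\notin J$ of $Z$ matters only through its sum. We replace it by one
variable ranging over $\sum_iy_i\bm A_{ij}$, an interval whose endpoints are
linear in $y$ on the orthant $\sigma$.

For $j\in J$ we substitute $X_{ij}=x_jZ_{ij}$. The bounds on $Z_{ij}$ become
$\underline X_{ij}(y)\le X_{ij}\le\overline X_{ij}(y)$, with linear functions
that satisfy $\underline X(y)\le\overline X(y)$ on the orthant. The remaining
constraints involve $X$ only through its row and column sums.

Hence \eqref{eq:RHG} is equivalent to $O(r)$ linear constraints in $O(r)$
variables, among them $c,y,\rho,\gamma$, together with the transportation
condition
\begin{equation}\label{eq:transport}
\exists X\in\R^{[q]\times J}:\qquad
\underline X(y)\le X\le\overline X(y),\qquad Xe=\rho,\qquad X\T e=\gamma .
\end{equation}
It remains to express \eqref{eq:transport}.

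\subsection{Fewer inequalities: more systems}

The idea is to guess, for most entries of $X$, at which of its two bounds the
entry lies. With suitable costs, a coarse description of the node potentials of
a cheapest flow is enough for this.

\begin{theorem}\label{the:systems}
For every ILP, every weakly feasible $x$ and every integer $\tau$ with
$2\le\tau\le r$, there is a linear test with at most $2^k\tau^{7r}$ systems,
each with $O(r^2/\tau)$ variables and constraints.
\end{theorem}
\begin{proof}
Put $T=\tau^2$. The rows and the columns of $X$ will be called \emph{nodes}.
There are at most $r$ of them.

\emph{Patterns.} Let integer potentials $\psi_i$ of the rows and $\psi'_j$ of
the columns be given. Sort all potentials into one list, and \emph{mark} the
values at the positions divisible by $\lceil r/\tau\rceil$. There are at most
$\tau$ marks. Removing them splits the real line into open intervals, called
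\emph{gaps}. Each gap contains the potentials of at most $r/\tau$ nodes. The
\emph{pattern} of the potentials is the matrix $D$ with
\[
D_{ij}=\begin{cases}
*&\text{if $\psi_i$ and $\psi'_j$ lie in the same gap},\\
\min\bigl((\psi_i-\psi'_j)^+,\,T+1\bigr)&\text{otherwise}.
\end{cases}
\]
It has at most $r^2/\tau$ stars.

\emph{There are at most $\tau^{7r}$ patterns.} For every node, record the
position of its mark or gap in the left-to-right list of all gaps and marks.
Record also its distances to the nearest mark strictly below and strictly
above, each truncated at $T+1$ (use $T+1$ if there is no such mark). A node has
at most $(2\tau+1)(\tau^2+1)^2\le\tau^7$ possible records.

The records determine $D$. Indeed, the positions tell us whether $D_{ij}=*$ and,
if not, whether $\psi_i>\psi'_j$. In the latter case the marks cut
$[\psi'_j,\psi_i]$ into pieces. Each piece has a mark at one end, the potential
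of a node at the other end, and no mark inside. The truncated lengths of the
pieces are therefore recorded, and they determine the truncated sum $D_{ij}$.

\emph{Costs.} Choose $\omega_{ij}\in[T]$ independently and uniformly at random,
and put $d=\lceil3r^2/\tau\rceil+7r$. A fixed pattern agrees with $\omega$ in at
least $d$ entries with probability at most
\[
\binom{r^2}{d}T^{-d}\le\Bigl(\frac{3r^2}{d\tau^2}\Bigr)^d\le\tau^{-d}<\tau^{-7r}.
\]
The set of patterns does not depend on $\omega$. So we can fix $\omega$ that
agrees with every pattern in fewer than $d$ entries.

\emph{Systems.} For every $\sigma$ and every pattern $D$, modify
\eqref{eq:transport} as follows. Substitute $\underline X_{ij}(y)$ for $X_{ij}$
if $D_{ij}<\omega_{ij}$, and substitute $\overline X_{ij}(y)$ if
$D_{ij}>\omega_{ij}$. Keep $X_{ij}$ and its two bounds only if
$D_{ij}\in\{*,\omega_{ij}\}$. At most $r^2/\tau+d=O(r^2/\tau)$ entries are kept.
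Every solution of the modified system gives a solution of
\eqref{eq:transport}.

Conversely, let \eqref{eq:transport} hold for given $y,\rho,\gamma$, and choose
a solution $X$ that minimizes $\sum\omega_{ij}X_{ij}$. By the reduced-cost
optimality conditions for minimum cost flows \cite[Chapter 9]{AMO}, there are
potentials with
\[
\psi_i-\psi'_j<\omega_{ij}\ \Rightarrow\ X_{ij}=\underline X_{ij}(y),\qquad
\psi_i-\psi'_j>\omega_{ij}\ \Rightarrow\ X_{ij}=\overline X_{ij}(y).
\]
They can be taken integral, as they are obtained from shortest-path distances
in the residual network, whose arc costs are integers. Let $D$ be their
pattern. Since $1\le\omega_{ij}\le T$, an entry $D_{ij}\neq*$ compares with
$\omega_{ij}$ in the same way as $\psi_i-\psi'_j$ does. Hence $X$ solves the
system for $D$.
\end{proof}

\subsection{Fewer variables: more inequalities}

\begin{theorem}\label{the:variables}
For every ILP, every weakly feasible $x$ and every integer $L$ with
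$1\le L\le r$, there is a linear test with $2^k$ systems, each with $O(r^2/L)$
variables and $O(4^Lr^2)$ constraints.
\end{theorem}
\begin{proof}
We use the feasibility theorem of Gale and Hoffman \cite{Gale,Hof}. It states
that, for $\underline X\le\overline X$, a matrix between these bounds with row
sums $\rho$ and column sums $\gamma$ exists if and only if $e\T\rho=e\T\gamma$
and
\[
\sum_{i\in U}\rho_i-\sum_{j\in V}\gamma_j\le
\sum_{i\in U,\ j\notin V}\overline X_{ij}-\sum_{i\notin U,\ j\in V}\underline X_{ij}
\]
for all sets $U$ of rows and $V$ of columns.

Cut $X$ into at most $(2r/L)^2$ blocks with at most $L$ rows and $L$ columns
each. In every block, replace the entries by at most $2L$ variables for the row
and column sums of the block. Impose the Gale--Hoffman conditions on these
variables. They consist of one equation and at most $4^L$ inequalities, all
linear in the new variables and $y$. Finally, express $\rho$ and $\gamma$ as
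sums of the new variables. The resulting system is equivalent to
\eqref{eq:transport}.
\end{proof}

Putting the bounds together, we obtain the answers to \ref{P1} and \ref{P2}.

\begin{corollary}\label{cor:tight}
There is an absolute constant $\tau_0$ such that the following holds for all
$0\le k\le q$ and $\tau_0\le\tau\le q/\tau_0$. Consider the worst case over
ILPs with $3q$ variables and $q$ constraints, $k$ of them equations, and over
their weakly feasible points.
\begin{enumerate}[label=\alph*)]
\item Among linear tests with at most $q^2/\tau$ inequalities per system, the
least number of systems is $2^k\tau^{\Theta(q)}$.
\item Among linear tests with at most $2^k$ systems and at most $q^2/\tau$
variables per system, the least value of $\max_sf_s$ is $2^{\Theta(\tau)}q^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
The lower bounds are Corollary~\ref{cor:lower}b), and
Corollary~\ref{cor:lower}c) with $\mu=1$ and $L=\lfloor\tau/6\rfloor$. For the
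upper bounds we have $r=4q$. Apply Theorems~\ref{the:systems}
and~\ref{the:variables} with their parameter equal to $\lceil C\tau\rceil$,
where $C$ is a sufficiently large absolute constant. This parameter is at most
$r$ if $\tau_0$ is large enough.
\end{proof}

\section{Conclusions}

For programs with $q$ constraints and $3q$ variables, the test of Rada,
Hlad\'ik and Garajov\'a is worst-case optimal among linear tests in the number
of systems, and optimal up to a constant factor in the total number of
inequalities. Its systems can be given fewer inequalities or fewer variables,
at the prices determined in Corollary~\ref{cor:tight}. In particular, with
$2^k$ systems of polynomial size, the number of variables in each can be
lowered from order $q^2$ to order $q^2/\log q$, and no further.

These are statements about exact formulations. They do not exclude faster
algorithms of another kind: for a single objective vector,
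Example~\ref{exa} is decided by one maximum flow computation. We leave open the
right bounds for programs with many more constraints than variables, and for
tests that may overestimate the radii of the intervals by a constant factor.

\begin{thebibliography}{99}

\bibitem{AMO} Ahuja, R.K., Magnanti, T.L., Orlin, J.B.: Network Flows: Theory,
Algorithms, and Applications. Prentice Hall (1993)

\bibitem{AS} Alon, N., Spencer, J.H.: The Probabilistic Method, 4th edn. Wiley
(2016)

\bibitem{Balas} Balas, E.: Disjunctive programming: properties of the convex
hull of feasible points. Discrete Appl. Math. \textbf{89}, 3--44 (1998)

\bibitem{CWZ} Cevallos, A., Weltge, S., Zenklusen, R.: Lifting linear extension
complexity bounds to the mixed-integer setting. In: Proc. SODA 2018.
arXiv:1712.02176

\bibitem{CDF} Conforti, M., Di Summa, M., Faenza, Y.: Balas formulation for the
union of polytopes is optimal. Math. Program. \textbf{180} (2020).
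arXiv:1711.00891

\bibitem{FKPT} Fiorini, S., Kaibel, V., Pashkovich, K., Theis, D.O.:
Combinatorial bounds on nonnegative rank and extended formulations. Discrete
Math. \textbf{313} (2013). arXiv:1111.0444

\bibitem{FHLT} Friesen, M., Hamed, A., Lee, T., Theis, D.O.: Fooling-sets and
rank. European J. Combin. \textbf{48} (2015). arXiv:1208.2920

\bibitem{Gale} Gale, D.: A theorem on flows in networks. Pacific J. Math.
\textbf{7}, 1073--1082 (1957)

\bibitem{GH} Garajov\'a, E., Hlad\'ik, M.: Checking weak optimality and strong
boundedness in interval linear programming. Soft Comput. \textbf{23} (2019).
doi:10.1007/s00500-018-3520-3

\bibitem{GR} Garajov\'a, E., Rada, M.: Interval transportation problem:
feasibility, optimality and the worst optimal value. arXiv:2301.12785 (2023)

\bibitem{Hof} Hoffman, A.J.: Some recent applications of the theory of linear
inequalities to extremal combinatorial analysis. Proc. Sympos. Appl. Math.
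\textbf{10}, 113--127 (1960)

\bibitem{KSZ} Kwan, M., Sauermann, L., Zhao, Y.: Extension complexity of
low-dimensional polytopes. arXiv:2006.08836 (2020)

\bibitem{OP} Oettli, W., Prager, W.: Compatibility of approximate solution of
linear equations with given error bounds for coefficients and right-hand sides.
Numer. Math. \textbf{6}, 405--409 (1964)

\bibitem{RHG} Rada, M., Hlad\'ik, M., Garajov\'a, E.: Testing weak optimality
of a given solution in interval linear programming revisited: NP-hardness
proof, algorithm and some polynomially-solvable cases. Optim. Lett.
\textbf{13}(4), 875--890 (2019). Theorem numbers refer to arXiv:1712.00350

\bibitem{Yan} Yannakakis, M.: Expressing combinatorial optimization problems by
linear programs. J. Comput. System Sci. \textbf{43}(3), 441--466 (1991)

\end{thebibliography}

\end{document}
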